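# The number of limits needed to project onto a lattice combination of closed convex sets in a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many closed convex sets with a common point are given in a separable infinite-dimensional Hilbert space, and a new set is formed from them by intersections and closed convex hulls. For every such expression, we determine how many successive limits a deterministic method needs in order to project onto the new set using the given projectors. The answer is the least depth of an equivalent lattice term. With fewer limits, the worst-case error at a point $x$ is at least $\|x\|/2$, even for subspaces. Hence an iterative method that always converges to the projection exists only for plain intersections and plain hulls. For bounded sets, one limit always suffices. For subspaces, with orthogonal complements allowed, a method that always converges weakly to the projection can be replaced by a strongly convergent linear one.

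*Keywords:* Best approximation problem; Baire class; Free lattice; Projection method; Strong convergence

## 1. Introduction

Our standing assumptions are that

$$X \text{ is a separable infinite-dimensional real Hilbert space} \tag{1}$$

and that

$$\mathbf A=(A_1,\dots,A_m)\text{ is a tuple of } m\ge2 \text{ closed convex subsets of } X \text{ with a common point.} \tag{2}$$

The closed convex sets form a lattice under $A\wedge B=A\cap B$ and $A\vee B=\overline{\operatorname{conv}}(A\cup B)$. For cones and subspaces, $A\vee B=\overline{A+B}$. A *term* is one of the variables $\xi_1,\dots,\xi_m$, or a formal meet or join of two or more terms, called its *arguments*. Substituting $A_i$ for $\xi_i$ in a term $w$ gives a nonempty closed convex set $w(\mathbf A)$. Writing $P_A$ for the projector onto $A$, we study the problem

$$\text{find } P_{w(\mathbf A)}x \text{ using only the projectors } P_{A_1},\dots,P_{A_m}. \tag{3}$$

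When $w$ is a meet of variables, (3) was solved for subspaces by von Neumann [16] and Halperin [9], and for convex sets by Haugazeau [11] and by Boyle and Dykstra [3]. The Haugazeau-like averaged alternating reflections method (HAAR) of Bauschke, Combettes, and Luke achieves somewhat more.

**Fact 1.1** (HAAR). *Suppose that $A$ and $B$ are closed convex sets with $C=A\cap B\ne\varnothing$, and let $K$ be the normal cone to $B-A$ at $0$. The HAAR sequence $(y_n)$ started at $x$ converges strongly to $P_{C+K}x$, and $(P_By_n)$ converges strongly to $P_Cx$.*

**Proof.** See [2, Theorem 3.3]. □

For subspaces, $C+K=(A\wedge B)\vee(A^\perp\wedge B^\perp)$, so a single sequence carries out two layers of lattice operations. Here the two summands are orthogonal. Can some method do the same without orthogonality? More generally, which sets assembled from simpler ones are within reach of projection methods? This paper answers the question for every term, in the following model.

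**Definition 1.2.** A *procedure* is a deterministic rule which, given $x$, makes finitely many calls $(i,z)\mapsto P_{A_i}z$ and returns a vector $\Gamma(\mathbf A,x)\in X$. The calls, the decision to stop, and the output may depend in any way on $x$ and on the earlier answers. The procedure need only stop on the class of tuples under consideration.

A *scheme of height* $\ell$ is a family of procedures indexed by $\mathbb N^\ell$. It converges strongly (weakly) to $y$ at $(\mathbf A,x)$ if

$$y=\lim_{n_1\to\infty}\cdots\lim_{n_\ell\to\infty}\Gamma_{n_1,\dots,n_\ell}(\mathbf A,x), \tag{4}$$

where all limits exist in the strong (weak) topology. An *iterative method* is a scheme of height one.

No linearity, continuity, or bound on memory is imposed. All the methods mentioned above are iterative methods in this sense.

A variable has *depth* $0$, and the depth of a meet or join is one more than the largest depth of its arguments. Two terms are *equivalent* if they agree in every lattice. Let $\delta(w)$ be the least depth of a term equivalent to $w$.

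Our main result (Theorem 5.2) states that **the least height of a scheme solving (3) for all tuples (2) is exactly $\delta(w)$**. Below this height, no scheme has a smaller worst-case error on subspaces than the guess $x/2$, which requires no calls. In particular, no iterative method finds the projection onto $\overline{(A_1\cap A_2)+A_3}$ for all triples of subspaces. Theorem 5.5 is a weak-to-strong principle, in the spirit of [1], for all expressions in subspaces and their complements. Proposition 5.6 treats bounded sets.

Well-known negative results in this area concern particular algorithms, such as alternating projections [12] and averaged alternating reflections [4], or algorithms of a prescribed algebraic form [17]. The idea of counting successive limits comes from Doyle and McMullen [6] and Hansen [10], and Colbrook [5] used the Borel hierarchy to obtain lower bounds of this kind for spectral problems. We also use Whitman's theory of free lattices [18], the classical phenomenon of nonclosed sums behind the failure of the modular law [8], and the resisting oracle technique of Nemirovsky and Yudin [15].

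Section 2 collects auxiliary results. Section 3 encodes Borel sets in the relative position of subspaces. Section 4 uses the group generated by the reflectors to show that exact answers and discontinuous rules cannot defeat this encoding. The main results are proved in Section 5.

## 2. Terms and Borel sets

For terms $s$ and $t$, write $s\le t$ if this inequality holds in every lattice.

**Definition 2.1.** Variables are *canonical*. A join $s=u_1\vee\dots\vee u_p$ is *canonical* if

(i) each $u_l$ is a variable or a canonical meet;

(ii) $u_l\not\le u_{l'}$ whenever $l\ne l'$;

(iii) $v\not\le s$ whenever $v$ is an argument of some $u_l$.

Canonical meets are defined dually. If $u$ is a variable or a canonical meet, a *parent* of $u$ is either $u$ itself or a canonical join having $u$ as an argument.

**Fact 2.2** (Whitman). *Let $\mathcal T$ and $\mathcal U$ be finite nonempty sets of terms.*

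(i) *If $\bigwedge\mathcal T\le\bigvee\mathcal U$, then $t\le\bigvee\mathcal U$ for some $t\in\mathcal T$, or $\bigwedge\mathcal T\le u$ for some $u\in\mathcal U$.*

(ii) *If $\bigwedge\mathcal T\le\xi_i$, then $t\le\xi_i$ for some $t\in\mathcal T$, and dually. In particular, a canonical join is not equivalent to a variable.*

(iii) *Every term can be effectively transformed into an equivalent canonical term.*

(iv) *There are infinitely many inequivalent terms in three variables.*

**Proof.** See [18] or [7, Chapter I]. □

**Lemma 2.3.** *Suppose that $u=v_1\wedge\dots\wedge v_q$ is a canonical meet and that $s$ is a parent of $u$. Then $v_j\not\le s$ for every $j$. Suppose also that $\mathcal T$ is a finite nonempty set of terms, each lying above some $v_j$, and that $\bigwedge\mathcal T\le s$. Then every $v_j$ is equivalent to a member of $\mathcal T$.*

**Proof.** The first assertion follows from Definition 2.1. Note that $u\le\bigwedge\mathcal T$.

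If $s$ is a join, no member of $\mathcal T$ lies below $s$. By Fact 2.2(i), $\bigwedge\mathcal T\le u'$ for an argument $u'$ of $s$. Then $u\le u'$, so $u'=u$. Thus $\bigwedge\mathcal T\le u$ in all cases.

Fix $j$. We have $\bigwedge\mathcal T\le v_j$. If $v_j$ is a join, none of its arguments lies above $u$, and hence none lies above $\bigwedge\mathcal T$. By Fact 2.2(i) or (ii), $t\le v_j$ for some $t\in\mathcal T$. Also $v_{j'}\le t$ for some $j'$, which forces $j'=j$. □

Let $\Omega=\{0,1\}^{\mathbb N}$ be the Cantor space and let $\Pi_0$ be the class of its clopen subsets. Let $\Sigma_{k+1}$ consist of the countable unions of sets in $\Pi_k$, and let $\Pi_{k+1}$ consist of their complements. These classes increase with $k$ and are closed under finite unions and intersections. A real function is of *Baire class* $\ell$ if it is an $\ell$-fold iterated pointwise limit of continuous functions.

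**Fact 2.4.**

(i) *For every $k\ge1$, we have $\Pi_k\setminus\Sigma_k\neq\varnothing$.*

(ii) *If $f\colon\Omega\to\mathbb R$ is of Baire class $\ell$, then preimages of open sets belong to $\Sigma_{\ell+1}$.*

(iii) *A real function on a compact metrizable space is of Baire class one if preimages of open sets are $F_\sigma$ sets.*

(iv) *Every nonempty compact metrizable space is a continuous image of $\Omega$.*

**Proof.** See [13, Sections 4, 22, and 24]. □

**Lemma 2.5.** *Suppose that $k\ge2$ and $S\in\Pi_k$. Then there are sets $S_n\in\Pi_{k-2}$ such that $S$ consists of the points lying in $S_n$ for infinitely many $n$.*

**Proof.** We first check that every set in $\Sigma_{j+1}$ is a countable disjoint union of sets in $\Pi_j$. This is clear for $j=0$. For $j\ge1$, write the set as $\bigcup_nF_n$ with $F_n\in\Pi_j$. Each set $F_n\setminus\bigcup_{i<n}F_i$ is the intersection of $F_n$ with a set in $\Sigma_j$, to which the induction hypothesis applies.

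Now write $S$ as the intersection of a decreasing sequence in $\Sigma_{k-1}$. Partition each member of this sequence into sets in $\Pi_{k-2}$, and list the pieces of all these partitions in one sequence. □

## 3. Relative geometry of several subspaces

From now on, *subspace* means closed linear subspace of a real Hilbert space, and $d(e,L)$ is the distance from $e$ to $L$. Evaluation of terms commutes with orthogonal direct sums of tuples of subspaces and with bounded invertible linear operators. A family of subspaces, or of tuples of subspaces, indexed by $\alpha\in\Omega$ is *continuous* if the projectors depend continuously on $\alpha$ in the strong operator topology.

**Lemma 3.1.** *Suppose that $e$ is a unit vector, that $0<\varepsilon\le1$, and that $D$ is the linear operator which multiplies $e$ by $\varepsilon$ and fixes $\{e\}^\perp$ pointwise. Let $L$ be a subspace.*

(i) *If $e\in L$, then $e\in DL$. Otherwise, $\|P_{DL}e\|\le\varepsilon/d(e,L)$.*

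(ii) *$D$ maps continuous families to continuous families.*

**Proof.** (i) The first assertion is clear. For $z\in L$, we have $|\langle Dz\mid e\rangle|=\varepsilon|\langle z\mid e\rangle|$ and
$$\|Dz\|\ge\|z-\langle z\mid e\rangle e\|\ge|\langle z\mid e\rangle|\,d(e,L).$$

(ii) With $P=P_L$, we have $P_{DL}=DP(PD^2P+I-P)^{-1}PD$. The operator in parentheses lies between $\varepsilon^2I$ and $I$, so this formula is strongly continuous in $P$. □

Next, let $(H_\nu)$ be a countable family of Hilbert spaces with unit vectors $e_\nu\in H_\nu$. Set

$$H=\mathbb R\oplus\bigoplus_\nu H_\nu,\qquad e=(1,0). \tag{5}$$

For a family $L=(L_\nu)$ of subspaces $L_\nu\subset H_\nu$, define

$$\sigma(L)=\sum_\nu\|P_{L_\nu}e_\nu\|^2,\qquad L^+=\mathbb R\oplus\bigoplus_\nu L_\nu. \tag{6}$$

If $\sigma(L)<\infty$, define also

$$L^\circ=\Big\{\Big(\sum_\nu\langle z_\nu\mid e_\nu\rangle,\ z\Big)\ \Big|\ z\in\bigoplus_\nu L_\nu\Big\}. \tag{7}$$

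This is the hyperplane of $L^+$ with normal vector $\big(1,(-P_{L_\nu}e_\nu)_\nu\big)$. Therefore

$$d(e,L^\circ)=(1+\sigma(L))^{-1/2}. \tag{8}$$

The *lifts* of $L$ are $L^+$ and, when it is defined, $L^\circ$. Meets and joins of families are taken componentwise.

**Lemma 3.2.** *Suppose that $E$ and $F$ are lifts of $L$ and $M$. Then $E\wedge F$ is a lift of $L\wedge M$, and $E\vee F$ is a lift of $L\vee M$. If $e\in E\vee F$, then $e\in E$, or $e\in F$, or $\sigma(L\vee M)=\infty$.*

**Proof.** Clearly $L^+\wedge M^+=(L\wedge M)^+$. In the other cases $E\wedge F=(L\wedge M)^\circ$, because the formula for the first coordinate in (7) does not depend on $L$.

Set $N=L\vee M$. Let $Y$ be the closed span of all vectors $(\langle z\mid e_\nu\rangle,z)$ with $z$ in a single component $N_\nu$. Such vectors lie in $E$ when $z\in L_\nu$ and in $F$ when $z\in M_\nu$. Hence $Y\subset E\vee F\subset N^+$.

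A vector $(t,y)\in N^+$ is orthogonal to $Y$ if and only if $y_\nu=-tP_{N_\nu}e_\nu$ for every $\nu$. Thus $Y=N^+$ if $\sigma(N)=\infty$, and otherwise $Y$ is the hyperplane $N^\circ$ of $N^+$. In both cases, $E\vee F$ is a lift of $N$.

Finally, if $\sigma(N)<\infty$, $E=L^\circ$, and $F=M^\circ$, then $E\vee F\subset N^\circ$, which does not contain $e$. □

Divergence of $\sigma$ will record that an event occurs infinitely often. By Lemma 2.5, this raises the Borel class by two, and it will cost one join and one meet. Lemma 2.3 controls the interference caused by repeated variables.

**Theorem 3.3.** *Suppose that $u$ is a variable or a canonical meet, of depth $k$. Then there are numbers $c(u,s)>0$, one for each term $s$, with the following property. For every $S\in\Pi_k$, there exist a Hilbert space $H$, a unit vector $e\in H$, and a continuous family $\mathbf V(\alpha)$ of $m$-tuples of subspaces of $H$ such that, for all $\alpha\in\Omega$ and all terms $s$:*

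(a) *if $\alpha\in S$, then $e\in u(\mathbf V(\alpha))$;*

(b) *if $u\not\le s$, then $d\big(e,s(\mathbf V(\alpha))\big)\ge c(u,s)$;*

(c) *if $\alpha\notin S$ and $s$ is a parent of $u$, then $d\big(e,s(\mathbf V(\alpha))\big)\ge c(u,s)$.*

**Proof.** For a nonempty set $\mathcal I\subset\{1,\dots,m\}$, induction on $s$ shows that

$$V_i=\{0\}\text{ for all } i\notin\mathcal I\ \text{ and }\ s(\mathbf V)\ne\{0\}\quad\Longrightarrow\quad\bigwedge_{i\in\mathcal I}\xi_i\le s. \tag{9}$$

We argue by induction on $k$.

*Depth $0$.* Here $u=\xi_i$ and $S$ is clopen. Take $H=\mathbb R$ and $e=1$. Let $V_i(\alpha)=\mathbb R$ for $\alpha\in S$, and let all other subspaces be $\{0\}$. By (9), the assertions hold with $c(u,s)=1$.

*Depth $1$.* Here $u=\bigwedge_{i\in\mathcal I}\xi_i$ with $|\mathcal I|\ge2$, and $S$ is the zero set of a continuous function $\theta$. Fix $i_0\in\mathcal I$ and take $H=\mathbb R^2$ and $e=(1,0)$. Let $V_{i_0}(\alpha)=\mathbb R(1,\theta(\alpha))$, let $V_i(\alpha)=\mathbb Re$ for the other $i\in\mathcal I$, and let $V_i(\alpha)=\{0\}$ for $i\notin\mathcal I$.

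Then (a) is clear, and (b) follows from (9). If $\alpha\notin S$, an invertible linear map turns $\mathbf V(\alpha)$ into the orthogonal sum of two one-dimensional tuples, supported on $\{i_0\}$ and on $\mathcal I\setminus\{i_0\}$. By Lemma 2.3, the meet of a nonempty proper subset of the variables of $u$ lies below no parent $s$ of $u$. Hence (9) gives $s(\mathbf V(\alpha))=\{0\}$. Again we may take $c(u,s)=1$.

*Depth $k\ge2$: the construction.* Write $u=v_1\wedge\dots\wedge v_q$. Let $J$ be the set of those $j$ for which $v_j$ is a join, say $v_j=u_{j,1}\vee\dots\vee u_{j,p_j}$. All $u_{j,l}$ have depth at most $k-2$. We may assume that $1\in J$ and that $u_{1,1}$ has depth $k-2$. Choose $(S_n)$ as in Lemma 2.5.

Let $\nu=(j,n)\in J\times\mathbb N$. Apply the induction hypothesis to each $u_{j,l}$, using the set $S_n$ if $(j,l)=(1,1)$ and the set $\Omega$ otherwise. Let $H_\nu$ and $\mathbf W_\nu(\alpha)$ be the orthogonal sums of the resulting $p_j$ spaces and tuples. Let $e_\nu$ be the sum of the $p_j$ distinguished vectors, divided by $\sqrt{p_j}$. Let $D_\nu$ be the operator of Lemma 3.1 for $e_\nu$ and $\varepsilon=2^{-n}$. For each term $s$, set

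$$L_\nu(s,\alpha)=D_\nu\, s(\mathbf W_\nu(\alpha)),\qquad \sigma_j(s,\alpha)=\sum_n\|P_{L_{(j,n)}(s,\alpha)}e_{(j,n)}\|^2. \tag{10}$$

The map $s\mapsto L(s,\alpha)$ preserves meets and joins, and $\sigma(L(s,\alpha))=\sum_{j\in J}\sigma_j(s,\alpha)$.

Let $j\in J$. If $v_j\not\le s$, then $u_{j,l}\not\le s$ for some $l$. Property (b) for $u_{j,l}$ and Lemma 3.1 give a constant $\kappa(u,s)$, independent of $S$, $\alpha$, and $n$, such that

$$v_j\not\le s\quad\Longrightarrow\quad\|P_{L_{(j,n)}(s,\alpha)}e_{(j,n)}\|\le\kappa(u,s)\,2^{-n}. \tag{11}$$

Now consider the $n$th summand of $\sigma_j(v_j,\alpha)$. It equals $1$ if $j\ne1$ or $\alpha\in S_n$, by property (a) for the terms $u_{j,l}$. Otherwise it is at most $p_14^{-n}/c(u_{1,1},v_1)^2$, by property (c) for $u_{1,1}$. Consequently,

$$\alpha\in S\ \Longrightarrow\ (\forall j\in J)\ \ \sigma_j(v_j,\alpha)=\infty,\qquad\quad \alpha\notin S\ \Longrightarrow\ \sigma_1(v_1,\alpha)<\infty. \tag{12}$$

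Define $H$ and $e$ by (5), and set

$$V_i(\alpha)=\begin{cases}L(\xi_i,\alpha)^+,&\text{if } v_j\le\xi_i\text{ for some } j\in\{1,\dots,q\};\\ L(\xi_i,\alpha)^\circ,&\text{otherwise.}\end{cases} \tag{13}$$

The second case is well defined by (11). The family $L(\xi_i,\alpha)^+$ is continuous by Lemma 3.1(ii). In the second case, (11) also shows that the normal vector of the hyperplane is norm continuous in $\alpha$. Thus $\mathbf V$ is continuous.

*Depth $k\ge2$: verification.* By Lemma 3.2, $s(\mathbf V(\alpha))$ is a lift of $L(s,\alpha)$ for every term $s$. If $\alpha\in S$, then $e\in v_j(\mathbf V(\alpha))$ for every $j$, by (12) when $j\in J$ and by (13) otherwise. This proves (a).

Fix $\alpha$. Call a term $t$ a *witness of type $j$* if either $t$ is a variable with $v_j\le t$, or $j\in J$ and $\sigma_j(t,\alpha)=\infty$. By (11), every witness of type $j$ lies above $v_j$. We claim that

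$$e\in s(\mathbf V(\alpha))\quad\Longrightarrow\quad\bigwedge\mathcal T\le s\ \text{ for some finite nonempty set } \mathcal T \text{ of witnesses.} \tag{14}$$

This follows by induction on $s$. For a variable, use (13). For a meet, take the union of the sets obtained for its arguments. For a join, Lemma 3.2 and the monotonicity of $\sigma$ show that either $e$ lies in the value of an argument or $s$ is itself a witness.

If $u\not\le s$, then (14) gives $e\notin s(\mathbf V(\alpha))$, since all witnesses lie above $u$.

The same conclusion holds if $\alpha\notin S$ and $s$ is a parent of $u$. Otherwise, (14) and Lemma 2.3 would give a witness $t$ equivalent to $v_1$. Its type is $1$ because the $v_j$ are incomparable, and it is not a variable by Fact 2.2(ii). Hence $\sigma_1(v_1,\alpha)=\sigma_1(t,\alpha)=\infty$, contrary to (12).

In the situations of both (b) and (c), we therefore have $s(\mathbf V(\alpha))=L(s,\alpha)^\circ$. In both, $v_j\not\le s$ for every $j$. So (11) bounds $\sigma(L(s,\alpha))$ in terms of $u$ and $s$ alone, and (8) yields $c(u,s)$. □

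## 4. Reflectors and exact information

A single exact projection may reveal all of $\alpha$, so Theorem 3.3 does not yet give a lower bound. We now conceal this information by adding a small orthogonal summand.

An *expression* is formed like a term, except that orthogonal complements are also allowed. Expressions are evaluated on tuples of subspaces, and their evaluation commutes with orthogonal sums.

Let $G$ be the countably infinite group with generators $\tau_1,\dots,\tau_m$ and relations $\tau_i^2=1$. A tuple $\mathbf V$ of subspaces determines an orthogonal representation $\pi$ of $G$, in which $\pi(\tau_i)$ is the reflector $2P_{V_i}-I$. Every orthogonal representation arises in this way. For a unit vector $e$, the *state* of $(\mathbf V,e)$ is the function

$$\varphi\colon G\to\mathbb R\colon g\mapsto\langle e\mid\pi(g)e\rangle. \tag{15}$$

Let $\Phi$ be the set of all states. By the Gelfand–Naimark–Segal construction, $\Phi$ consists of the functions $\varphi$ with $\varphi(1)=1$ for which the kernel $\varphi(g^{-1}h)$ is symmetric and positive semidefinite. Thus $\Phi$ is a compact convex metrizable subset of $\mathbb R^G$.

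**Lemma 4.1.** *For every expression $w$, the number $\|P_{w(\mathbf V)}e\|^2$ depends only on the state $\varphi$ of $(\mathbf V,e)$. The resulting function $f_w\colon\Phi\to[0,1]$ is affine.*

**Proof.** The closed span $Y$ of the vectors $\pi(g)e$ reduces every $P_{V_i}$, so $P_{w(\mathbf V)}e$ may be computed within $Y$. The Gram matrix $\varphi(g^{-1}h)$ determines $Y$, $e$, and the restricted representation up to isometry. For affinity, consider $\mathbf V\oplus\mathbf V'$ with the vector $(\sqrt t\,e,\sqrt{1-t}\,e')$. □

**Proposition 4.2.** *Suppose that $\alpha\mapsto\varphi_\alpha$ is a continuous map from $\Omega$ to $\Phi$, that $\eta>0$, and that $x\in X\setminus\{0\}$. Let countably many procedures for tuples of subspaces be given. Then there are tuples $\mathbf A(\alpha)$ of subspaces of $X$ such that:*

(i) *for each given procedure $\Gamma$, the map $\alpha\mapsto\Gamma(\mathbf A(\alpha),x)$ is locally constant;*

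(ii) *for each expression $w$, there is a continuous function $r\colon\Omega\to[0,\eta]$ with*

$$\frac{\langle P_{w(\mathbf A(\alpha))}x\mid x\rangle}{\|x\|^2}=\frac{f_w(\varphi_\alpha)+r(\alpha)}{1+\eta}. \tag{16}$$

**Proof.** *Step 1: rounding the state.* Continuous functions on $\Omega$ are uniform limits of locally constant ones. We can therefore choose locally constant functions $\alpha\mapsto\psi_\alpha(g)$, for $g\in G$, such that $\psi_\alpha(1)=1$, $\psi_\alpha(g^{-1})=\psi_\alpha(g)$, and

$$\sum_{g\in G}\ \sup_\alpha|\psi_\alpha(g)-\varphi_\alpha(g)|\le\eta/2. \tag{17}$$

Let $(\chi_g)$ be the standard basis of $\ell^2(G)$. Let $\lambda(g)\chi_h=\chi_{gh}$ be the left regular representation, and let $\mathbf W$ be the corresponding tuple of subspaces. Define

$$M_\alpha\chi_g=\eta\chi_g+\sum_{h\in G}\big(\psi_\alpha(h)-\varphi_\alpha(h)\big)\chi_{gh}. \tag{18}$$

By (17), $M_\alpha$ is bounded, is norm continuous in $\alpha$, and satisfies $\|M_\alpha-\eta I\|\le\eta/2$. It is self-adjoint and commutes with $\lambda$. Set $y_\alpha=M_\alpha^{1/2}\chi_1$. Then $y_\alpha$ is continuous in $\alpha$, $\|y_\alpha\|^2=\eta$, and $\lambda(g)y_\alpha=M_\alpha^{1/2}\chi_g$.

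Fix $\alpha$ and realize $\varphi_\alpha$ by a pair $(\mathbf V,e)$ with representation $\pi$. Set $\mathbf U=\mathbf V\oplus\mathbf W$ and $b_g=(\pi(g)e,\lambda(g)y_\alpha)$. The vectors $b_g$ are linearly independent because $M_\alpha$ is invertible, and

$$\langle b_g\mid b_h\rangle=\eta\langle\chi_g\mid\chi_h\rangle+\psi_\alpha(g^{-1}h),\qquad P_{U_i}b_g=\tfrac12(b_g+b_{\tau_ig}). \tag{19}$$

Moreover,

$$\|b_1\|^2=1+\eta,\qquad\|P_{w(\mathbf U)}b_1\|^2=f_w(\varphi_\alpha)+r(\alpha), \tag{20}$$

where $r(\alpha)=\|P_{w(\mathbf W)}y_\alpha\|^2\in[0,\eta]$. This function is continuous, since $\mathbf W$ does not depend on $\alpha$.

*Step 2: coordinates.* Enumerate $G$, starting with the identity, and apply the Gram–Schmidt process to $(b_g)$. Let $Q_i(\alpha)$ be the matrix, in the resulting basis, of the restriction of $P_{U_i}$ to the closed span of the $b_g$. It is an orthogonal projector on $\ell^2(\mathbb N)$.

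By (19), each column of $Q_i(\alpha)$ has finite support and is determined by a fixed finite set of values of $\psi_\alpha$. Hence each column is locally constant in $\alpha$.

*Step 3: placing the subspaces in $X$.* We run all the procedures at $x$, one move at a time, in a fixed order that gives each of them infinitely many turns. Meanwhile we build an orthonormal sequence $(a_n)$ in $X$, starting with $a_0=x/\|x\|$. Each new $a_n$ is chosen, by a fixed rule, orthogonal to its predecessors and to all vectors queried so far. At least one vector is appended at each turn.

Suppose that $a_0,\dots,a_N$ have been chosen when a call $(i,z)$ is made. Set
$$\zeta=(\langle z\mid a_0\rangle,\dots,\langle z\mid a_N\rangle,0,0,\dots).$$
Extend $(a_n)$ far enough to cover the support of $Q_i(\alpha)\zeta$, and answer $\sum_n(Q_i(\alpha)\zeta)_na_n$.

This produces a linear isometry $E\colon\ell^2(\mathbb N)\to X\colon\zeta\mapsto\sum_n\zeta_na_n$. Set $A_i(\alpha)=E(\operatorname{ran}Q_i(\alpha))$. For each call we have $E^*z=\zeta$, because the later $a_n$ are orthogonal to $z$. The answer given was therefore $EQ_i(\alpha)E^*z=P_{A_i(\alpha)}z$.

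So each procedure has been run on $\mathbf A(\alpha)$, and it stops at some turn. Everything up to that turn depends on $\alpha$ only through finitely many columns. This proves (i). Finally, $(\mathbf A(\alpha),x/\|x\|)$ and $(\mathbf U,b_1/\|b_1\|)$ have the same state, so (ii) follows from (20) and Lemma 4.1. □

## 5. Main results

Fix a dense sequence $(z_j)$ in $X$. For every nonempty closed convex set $B$,

$$B=\overline{\{P_Bz_j\mid j\in\mathbb N\}}=\{y\in X\mid(\forall j)\ \ \langle y-P_Bz_j\mid z_j-P_Bz_j\rangle\le0\}. \tag{21}$$

To see that the last set is contained in $B$, let $z_j\to y$ along a subsequence. We shall also use the following standard observation. If $\|x-y_n\|\le d(x,B)$ for all large $n$ and all weak cluster points of $(y_n)$ lie in $B$, then $y_n\to P_Bx$.

**Proposition 5.1.** *Suppose that $w$ is a term of depth $k$. Then some scheme of height $k$ converges strongly to $P_{w(\mathbf A)}x$ for every tuple* (2) *and every $x\in X$.*

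**Proof.** For $k=0$, one call suffices. Otherwise, let $B_1,\dots,B_q$ be the values of the arguments of $w$, and set $p_{l,j}=P_{B_l}z_j$.

If $w$ is a join, let $y_n$ be the projection of $x$ onto $\operatorname{conv}\{p_{l,j}\mid l\le q,\ j\le n\}$. By (21), these polytopes increase to a dense subset of $w(\mathbf A)$. Hence $y_n\to P_{w(\mathbf A)}x$.

If $w$ is a meet, let $y_n$ be the minimizer of

$$y\mapsto\|y-x\|^2+n\sum_{l\le q,\ j\le n}\max\{0,\langle y-p_{l,j}\mid z_j-p_{l,j}\rangle\}. \tag{22}$$

The minimum is at most $d(x,w(\mathbf A))^2$. Thus $\|x-y_n\|\le d(x,w(\mathbf A))$, and by (21) every weak cluster point of $(y_n)$ lies in every $B_l$. Again $y_n\to P_{w(\mathbf A)}x$.

In both cases, $y_n$ is a norm continuous function of finitely many vectors $p_{l,j}$, defined for arbitrary values of these vectors. For joins, this follows from continuity of the polytope in the Hausdorff metric. For meets, it follows from strong convexity of (22).

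By induction, adding dummy indices where needed, each $p_{l,j}$ is the strong limit of a scheme of height $k-1$. Substitute the outputs of these schemes, with a common multi-index, into the formula for $y_n$. The $k-1$ inner limits pass through this formula by continuity, and $n\to\infty$ is the outer limit. □

**Theorem 5.2.** *Suppose that $w$ is a term and set $k=\delta(w)$.*

(i) *Some scheme of height $k$ converges strongly to $P_{w(\mathbf A)}x$ for every tuple* (2) *and every $x\in X$.*

*Now fix $x\ne0$ and let $\mathbf A$ range over the $m$-tuples of subspaces of $X$.*

(ii) *If a scheme of height $\ell<k$ converges weakly at every $(\mathbf A,x)$, with limit $y(\mathbf A)$, then*
$$\sup_{\mathbf A}\|y(\mathbf A)-P_{w(\mathbf A)}x\|\ge\tfrac12\|x\|. \tag{23}$$

(iii) *If $k\ge2$, then every iterative method $(\Gamma_n)$, convergent or not, satisfies*
$$\sup_{\mathbf A}\ \limsup_{n\to\infty}\|\Gamma_n(\mathbf A,x)-P_{w(\mathbf A)}x\|\ge\tfrac12\|x\|. \tag{24}$$

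*Moreover, $k$ is the depth of every canonical term equivalent to $w$.*

**Proof.** Item (i) is Proposition 5.1, applied to an equivalent term of least depth.

For the rest, we may assume that $w$ is canonical, of depth $k'\ge k$, and that $k'\ge1$. We prove (ii) for every $\ell<k'$. Together with (i), this also gives $k'=k$.

We may further assume that $w$ is a meet. Indeed, the dual term $w^*$ is canonical and satisfies $w^*(\mathbf A)=w(\mathbf A^\perp)^\perp$. A procedure for $w$ can be run on $\mathbf A^\perp$, and subtracting its output from $x$ gives a procedure for $w^*$ with the same error.

Suppose that the supremum in (23) or (24) equals $\theta\|x\|$ with $\theta<1/2$. Choose $\eta>0$ with $\theta+2\eta<1/2$, and choose $S\in\Pi_{k'}\setminus\Sigma_{k'}$.

Apply Theorem 3.3(a) and (c) with $u=s=w$, and then apply Lemma 3.1 with $\varepsilon\le c(w,w)\sqrt\eta$. The states $\varphi_\alpha$ of the resulting family depend continuously on $\alpha$. They satisfy $f_w(\varphi_\alpha)=1$ on $S$ and $f_w(\varphi_\alpha)\le\eta$ off $S$.

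Now apply Proposition 4.2 to all procedures of the scheme. By (16),

$$\frac{\langle P_{w(\mathbf A(\alpha))}x\mid x\rangle}{\|x\|^2}\ \begin{cases}\ge1-\eta,&\text{if }\alpha\in S;\\ \le2\eta,&\text{if }\alpha\notin S.\end{cases} \tag{25}$$

In case (ii), the function $f(\alpha)=\langle y(\mathbf A(\alpha))\mid x\rangle/\|x\|^2$ is of Baire class $\ell$, by Proposition 4.2(i). It differs from the left side of (25) by at most $\theta$. Hence $S=\{f>1/2\}\in\Sigma_{\ell+1}\subset\Sigma_{k'}$, a contradiction.

In case (iii), the functions $f_n(\alpha)=\langle\Gamma_n(\mathbf A(\alpha),x)\mid x\rangle/\|x\|^2$ are continuous. By (25), $S=\bigcup_N\bigcap_{n\ge N}\{f_n\ge1/2\}\in\Sigma_2\subset\Sigma_{k'}$, again a contradiction. □

**Corollary 5.3.** *For a term $w$, the following are equivalent.*

(i) *Some iterative method converges strongly to $P_{w(\mathbf A)}x$ for every tuple* (2) *and every $x$.*

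(ii) *For some $x\ne0$, some iterative method converges weakly to $P_{w(\mathbf A)}x$ for every tuple of subspaces.*

(iii) *$w$ is equivalent to a variable, a meet of variables, or a join of variables.*

**Proof.** Item (iii) says that $\delta(w)\le1$. Apply Theorem 5.2. □

Complements can create one-limit problems of a different shape, as Fact 1.1 shows. For all such expressions, we now prove that nonlinear methods have no advantage as far as convergence on subspaces is concerned.

**Fact 5.4.** *Suppose that $Z$ is a compact convex subset of a Hausdorff locally convex space.*

(i) (Mokobodzki) *Every affine function $Z\to[-1,1]$ of Baire class one is a pointwise limit of continuous affine functions $Z\to[-1,1]$.*

(ii) *Every continuous affine function on $Z$ is a uniform limit of functions that are sums of a continuous linear functional and a constant.*

**Proof.** See [14, Chapters 2 and 4]. □

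**Theorem 5.5.** *Suppose that $w$ is an expression, that $x\in X\setminus\{0\}$, and that some iterative method converges weakly to $P_{w(\mathbf A)}x$ for every tuple $\mathbf A$ of subspaces of $X$. Then there are real polynomials $p_n$ in $m$ noncommuting variables such that*

$$p_n(P_{V_1},\dots,P_{V_m})\to P_{w(\mathbf V)}\quad\text{in the strong operator topology} \tag{26}$$

*for every tuple $\mathbf V$ of subspaces of every real Hilbert space.*

**Proof.** Take a continuous surjection $\alpha\mapsto\varphi_\alpha$ from $\Omega$ onto $\Phi$. By Proposition 4.2, $\alpha\mapsto f_w(\varphi_\alpha)$ is of Baire class one. The preimage of an open set under $f_w$ is then a continuous image of a $\sigma$-compact set, hence an $F_\sigma$ set. By Fact 2.4(iii), $f_w$ is of Baire class one.

Apply Fact 5.4 to the affine function $2f_w-1$. Since $\varphi(1)=1$ on $\Phi$, we obtain finitely supported coefficients $\beta_n\colon G\to\mathbb R$ such that, for $n\ge1$ and all $\varphi\in\Phi$,

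$$\Big|\sum_g\beta_n(g)\varphi(g)\Big|\le1+\frac1n,\qquad\sum_g\beta_n(g)\varphi(g)\to2f_w(\varphi)-1. \tag{27}$$

Because $\varphi(g^{-1})=\varphi(g)$, we may assume that $\beta_n(g^{-1})=\beta_n(g)$.

Given $\mathbf V$, set $T_n=\sum_g\beta_n(g)\pi(g)$ and $R=2P_{w(\mathbf V)}-I$. These operators are self-adjoint. By (27) and polarization, $\|T_n\|\le1+1/n$ and $T_n\to R$ in the weak operator topology. As $R$ is an isometry,
$$\|T_ne-Re\|^2\le(1+1/n)^2-2\langle T_ne\mid Re\rangle+1\to0$$
for every unit vector $e$. The operators $(I+T_n)/2$ are the required polynomials in the projectors. □

The last result shows that the lower bounds of Theorem 5.2 depend on the presence of unbounded sets.

**Proposition 5.6.** *For every term $w$, some iterative method converges strongly to $P_{w(\mathbf A)}x$ for every $x$ and every tuple* (2) *of bounded sets. No bound on the sets needs to be known.*

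**Proof.** Let $r_n$ be the least integer that is at least $\|P_{A_i}z_j\|$ for all $i\le m$ and $j\le n$. Set

$$A_i^n=\{y\in X\mid\|y\|\le r_n\ \text{ and }\ (\forall j\le n)\ \ \langle y-P_{A_i}z_j\mid z_j-P_{A_i}z_j\rangle\le0\}. \tag{28}$$

Return $P_{w(\mathbf A^n)}x$ if these sets have a common point, and return $x$ otherwise.

The sequence $(r_n)$ is eventually constant. From then on, by (21), the weakly compact convex sets $A_i^n$ decrease to $A_i$.

Meets clearly preserve decreasing limits of nonempty weakly compact convex sets. So do joins. Indeed, every point of the join of two such sets has the form $ta+(1-t)b$ with $t\in[0,1]$ and $a$, $b$ in the two sets, and one can pass to weakly convergent subsequences. Hence $w(\mathbf A^n)$ decreases to $w(\mathbf A)$, and the observation following (21) completes the proof. □

**Remark 5.7.** We close with some consequences and the limits of their scope.

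(i) The guess $x/2$ has error exactly $\|x\|/2$ for every subspace. The constant in (23) and (24) is therefore best possible.

(ii) The term $(\xi_1\wedge\xi_2)\vee(\xi_3\wedge\xi_4)$ is canonical of depth two. Thus the convergence of HAAR to $P_{C+K}x$ has no counterpart for the closed sum of two unrelated intersections, whatever deterministic method is used.

(iii) The term $\xi_1\wedge(\xi_2\vee(\xi_1\wedge\xi_3))$ is canonical of depth three. It needs three limits in $X$, although for finite-dimensional subspaces the modular law rewrites it with depth two.

(iv) Every height occurs with just three subspaces. There are only finitely many inequivalent terms of each depth, so canonical terms in three variables have unbounded depth by Fact 2.2(iv). Their subterms realize all intermediate depths.

(v) The lower bounds are proved for deterministic procedures in infinite dimension. We make no claim about randomized methods or convex sets in a fixed Euclidean space. Expressions with complements are covered by Theorem 5.5 but are not classified here. The schemes in Propositions 5.1 and 5.6 establish existence and are not designed for efficiency.

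## References

[1] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001) 248–264.

[2] H.H. Bauschke, P.L. Combettes, D.R. Luke, A strongly convergent reflection method for finding the projection onto the intersection of two closed convex sets in a Hilbert space, J. Approx. Theory 141 (2006) 63–69.

[3] J.P. Boyle, R.L. Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces, Lecture Notes in Statistics, vol. 37, Springer, Berlin, 1986, pp. 28–47.

[4] M.N. Bùi, H. Luo, X. Wang, The Douglas–Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147, 2026.

[5] M.J. Colbrook, On the computation of geometric features of spectra of linear operators on Hilbert spaces, Found. Comput. Math. 24 (2024) 723–804.

[6] P. Doyle, C. McMullen, Solving the quintic by iteration, Acta Math. 163 (1989) 151–180.

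[7] R. Freese, J. Ježek, J.B. Nation, Free Lattices, American Mathematical Society, Providence, RI, 1995.

[8] P.R. Halmos, A Hilbert Space Problem Book, second ed., Springer, New York, 1982.

[9] I. Halperin, The product of projection operators, Acta Sci. Math. (Szeged) 23 (1962) 96–99.

[10] A.C. Hansen, On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators, J. Amer. Math. Soc. 24 (2011) 81–124.

[11] Y. Haugazeau, Sur les Inéquations Variationnelles et la Minimisation de Fonctionnelles Convexes, Thèse, Université de Paris, 1968.

[12] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004) 35–61.

[13] A.S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

[14] J. Lukeš, J. Malý, I. Netuka, J. Spurný, Integral Representation Theory, de Gruyter, Berlin, 2010.

[15] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

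[16] J. von Neumann, On rings of operators. Reduction theory, Ann. of Math. 50 (1949) 401–485.

[17] E.K. Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, Math. Program. 182 (2020) 233–273.

[18] P.M. Whitman, Free lattices, Ann. of Math. 42 (1941) 325–330; Free lattices II, Ann. of Math. 43 (1942) 104–115.
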